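# A Bicriteria Approximation Scheme for Closed-Loop Co-Optimization of Motion, Communication, and Sensing in Unknown Log-Normal Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot must cross a workspace, sense several sites, and deliver their data by a deadline with the least expected motion and communication energy. The channel is a static, spatially correlated log-normal field that the robot learns only by moving through it. Existing optimality guarantees for this task concern plans fixed before departure, whose cost can exceed that of the best feedback policy by an unbounded factor. We give an approximation scheme for the feedback problem itself. Consider an obstacle-free four-neighbor grid on which the robot may wait, and a channel with exponentially decaying correlations and a nonzero multipath component. For a fixed number of sites, fixed covariance bounds, and fixed ε, the scheme runs in time polynomial in the grid size and the deadline T. Its policy always completes the mission within (1+ε)T+O(1) slots. Its expected energy is at most (1+ε) times that of the best feedback policy with deadline T, plus the cost of O(1) moves. The predicted channel map, the data loads, and the cost of motion are arbitrary. The constants are very large, so this is a tractability result and not a practical planner.**

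***Index Terms*—Adaptive planning, approximation schemes, communication-aware robotics, Gaussian fields.**

## I. Introduction

A mobile robot can lower its transmission energy by choosing where to transmit. Communication-aware robotics has therefore developed methods that plan motion and transmission together, both along a given route [2] and among points of interest [3]. These methods rely on a probabilistic prediction of the channel from a few prior samples [4].

Our starting point is the work of Cai and Mostofi [1], who co-optimize the path, the sensing decisions, and the rates in a previously unknown fading environment. They ask for an efficient method with performance guarantees, and they propose a tree search with an asymptotic convergence guarantee. Their optimum is an *open-loop* one: the unknown channel enters only through its expected inverse at each location.

A robot, however, measures the channel wherever it goes. It can follow a strong signal, inspect a promising area, stop at a good spot [22], or return along a route it found favorable. The least achievable energy is thus the value of a *closed-loop* problem, with one hidden real variable per grid cell. This problem has been approached by replanning after each channel update [5] and by learning control [6], without a guarantee relative to its optimum.

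Results in neighboring areas do not supply such a guarantee. Planning a path until connectivity is found is studied in [7]. Gaussian process planning [8] achieves an additive error for Lipschitz rewards, with a search tree exponential in the horizon. For independent values, there are constant-factor algorithms with travel costs [9] and approximation schemes without them [10]. For general correlations, the guarantees of [11] are relative to a restricted class of policies. To our knowledge, no polynomial-time constant-factor guarantee was known for closed-loop co-optimization, even with extra time.

This article makes three contributions.

1) We give a polynomial-time scheme that comes within a factor 1+ε of the closed-loop optimum in energy and within a factor 1+ε of the deadline, up to a constant number of extra moves and slots (Theorem 1). It assumes an obstacle-free grid, a fixed number of sites, and the covariance bounds (1). The predicted channel may vary arbitrarily from cell to cell.

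2) Under the same assumptions, we identify the feedback that is needed (Theorem 2). The large-scale route has to react to only a bounded number of channel values, however long the mission is. Every other measurement is used either in a local search for a place to stop or by a controller responsible for a bounded number of moves.

3) We show by example that the exact open-loop optimum can be worse by a factor $e^{\Omega(\sqrt{\ln T})}$ (Proposition 2). No improvement in solving the formulation of [1] can therefore give our guarantee.

Our dynamic program follows the dissection approach to geometric optimization [12]. We also use the sequential couplings behind the inequalities of Talagrand [13], [14] and Maurey [15], [16]. The new steps are to replace the unknown channel by a deterministic price map with boundedly many random exceptions, and to fix the remaining large-scale decisions in advance at a negligible cost in entropy.

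Section II gives the models and tools, and Section III states the problem and the main theorem. Section IV presents the algorithm, Section V analyzes it, and Section VI concludes.

## II. Preliminaries

### A. Channel and Communication Energy Model

The workspace is a rectangle $\Omega\subset\mathbb Z^2$ with $N$ cells, and $|u-v|$ is the $\ell_\infty$ distance. The logarithm of the normalized channel gain at $v$ is $X_v=m_v+Z_v$. The predicted map $m$ is arbitrary. The error $Z$ is a centered Gaussian vector, constant in time, whose known covariance satisfies

$$\Sigma\succeq\sigma^2I,\qquad |\Sigma_{uv}|\le\alpha^2e^{-|u-v|/\beta},\tag{1}$$

with $\sigma>0$. Let $\lambda=\lambda(\alpha,\beta)$ bound the absolute row sums of $\Sigma$. The letters $C,c$ denote positive constants that depend only on $\sigma,\alpha,\beta$ and the number of sites.

Transmitting at rate $r\in[0,r_{\max}]$ for one slot at $v$ delivers $r$ units of data and costs $f(r)e^{-X_v}$. The function $f$ is convex and increasing, with $f(0)=0$. The modulation model of [1] is $f(r)=2^r-1$.

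The following fact is classical [17].

**Lemma 1:** If a symmetric matrix $\Gamma$ indexed by a subset of $\mathbb Z^2$ satisfies (1), then $|(\Gamma^{-1})_{uv}|\le Ce^{-c|u-v|}$. In particular, $\Gamma^{-1}$ has norm at most $C$ on $\ell_4$.

*Proof:* Fix $v$ and conjugate $\Gamma$ by $\operatorname{diag}(e^{c|u-v|})_u$. For small $c$, the change has absolute row and column sums at most $\sigma^2/2$. The conjugated inverse therefore has norm at most $2/\sigma^2$, and its $(u,v)$ entry is $e^{c|u-v|}(\Gamma^{-1})_{uv}$. ■

The predictor of [1], [4] satisfies (1) when there is at most one prior sample per cell. Its multipath term gives the lower bound. By Lemma 1, its correction for the prior samples is a product of exponentially decaying matrices.

### B. Motion Energy Model

In each slot the robot either moves to one of the four adjacent cells, at an energy cost $\kappa\ge0$, or waits at no motion cost.

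### C. Gaussian Tools

An *adaptive rule* measures cells one at a time, choosing each from the values already seen and possibly from private randomness. The *innovation* of a new measurement is its deviation from its conditional mean, divided by its conditional standard deviation. Innovations are independent standard Gaussians. If $A$ is the measured set and $g$ is the vector of innovations, then

$$Z_A=\Lambda g,\qquad \|\Lambda\|\le\sqrt\lambda,\tag{2}$$

where $\Lambda$ is the Cholesky factor of $\Sigma_A$ in the order of measurement.

We use four known inequalities. Below, $g$ is standard Gaussian.

**(G1)** [13] If $F$ is nondecreasing and $F(g)$ has law $Q$, then $\mathbb E(F(g)-g)^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,1))$.

**(G2)** [15] For measurable $\varphi:\mathbb R\to[0,\infty]$,
$$\mathbb E\exp\big(\inf_y\{\varphi(y)+(g-y)^2/4\}\big)\le1/\mathbb Ee^{-\varphi(g)}.$$
We use it sequentially, in the spirit of [16]. Let $\Psi:\mathbb R^N\to[0,1]$ have positive mean. Choose $y_t$ as a measurable near-minimizer for $\varphi(y)=-\ln\mathbb E\Psi(y_1,\dots,y_{t-1},y,g_{t+1},\dots,g_N)$. Then $y_t$ depends only on $g_1,\dots,g_t$, and iteration gives, for any prescribed $\chi>0$,

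$$\mathbb E\big[e^{\|g-y\|^2/4}/\Psi(y)\big]\le(1+\chi)/\mathbb E\Psi(g).\tag{3}$$

**(G3)** For a fixed set $A$ and a level $x$,
$$\mathbb P\big(\max_{v\in A}X_v\le x\big)\le\exp\Big(-\frac{\sigma^2}{\lambda}\sum_{v\in A}\mathbb P(X_v>x)\Big).$$
This is [18, Th. 1(i)] for indicator functions, since $\Sigma\preceq(\lambda/\sigma^2)\operatorname{diag}\Sigma$.

**(G4)** [19] For a fixed set $A$, $\max_{v\in A}X_v$ falls more than $y$ below its median with probability at most $e^{-y^2/2\alpha^2}$.

The next lemma limits how much correlations can help an adaptive rule to find high values.

**Lemma 2:** Let $A$ be the set measured by an adaptive rule. For all $v$ and $z\ge0$,

$$\mathbb P(v\in A,\ Z_v>z)\le C(1+z)^C\,\mathbb P(Z_v>z)\,\mathbb Ee^{-c\operatorname{dist}(v,A)}.\tag{4}$$

Consequently, $\mathbb E\sum_{v\in A}e^{4|Z_v|}\le C\,\mathbb E|A|$.

*Proof:* We may condition on the private randomness. Put $s^2=\Sigma_{vv}$ and $\theta=z/s^2$. For $i\ge0$, let $\mathcal F_i$ be generated by $\{Z_u:|u-v|\ge i\}$, and define
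$$Y_i=\mathbb E[Z_v\mid\mathcal F_i],\qquad W_i=\exp(\theta Y_i-\theta^2\operatorname{Var}Y_i/2).$$
By (1), $\operatorname{Var}Y_i\le\sigma^{-2}\sum_{|u-v|\ge i}\Sigma_{uv}^2\le Ce^{-2ci}$. The ratio $W_{i-1}/W_i$ is log-normal with mean one and is independent of $\mathcal F_i$. Hence
$$\mathbb E|W_{i-1}/W_i-1|\le e_i:=\min(2,Cze^{-ci}).$$

For $i\ge1$, the event $E_i=\{\operatorname{dist}(v,A)<i\}$ belongs to $\mathcal F_i$, because the first measurement inside the ball is chosen from values outside it. Put $p_i=\mathbb P(E_i)$ and $\tilde p_i=\mathbb E[W_i;E_i]$. The events $E_i$ increase, and $W_i=1$ for large $i$. Telescoping therefore gives $\tilde p_i\le p_i+\sum_{j>i}e_j\tilde p_j$. By backward induction,
$$\tilde p_1\le p_1+\prod_j(1+e_j)\sum_je_jp_j\le C(1+z)^C\,\mathbb Ee^{-c\operatorname{dist}(v,A)}.$$

The left side of (4) is at most $e^{-z^2/2s^2}\mathbb E[W_0;E_1]=e^{-z^2/2s^2}\tilde p_1$. Since $e^{-z^2/2s^2}\le C(1+z)\mathbb P(Z_v>z)$, this proves (4). For the last claim, apply (4) to $\pm Z$, sum over $v$ using $\sum_ve^{-c\operatorname{dist}(v,A)}\le C|A|$, and integrate over $z$. ■

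## III. Closed-Loop Problem Formulation

The robot starts at $p_s$ carrying $D_0$ units of data. There are $V$ sites, each with a sensing region in $\Omega$. Between slots, the robot may sense a site $j$ whose region contains its cell, and it then acquires $D_j$ units. The order of the sites may be prescribed, as in [1], or free. We assume that some $D_j$ is positive.

In each slot, the robot moves or waits, measures $X$ at its cell $p_t$, and then selects a rate $r_t$. A *policy* makes all these decisions from the measurements so far. It is *$T$-feasible* if, almost surely, it senses every site, sends all data after acquiring them, and finishes at $p_f$ within $T$ slots. We assume that such a policy exists and define

$$\mathrm{OPT}=\inf_{T\text{-feasible policies}}\mathbb E\Big[\kappa\cdot\#\text{moves}+\sum_tf(r_t)e^{-X_{p_t}}\Big].\tag{5}$$

Restricting (5) to policies that ignore their measurements gives the co-optimization problem of [1] for this motion model.

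We count arithmetic operations, evaluations of $f$ and of elementary functions, and Gaussian integrals and matrix square roots in bounded dimension as single steps.

**Theorem 1:** Fix $\varepsilon\in(0,1)$, $V$, and the constants in (1). There are a constant $C_\varepsilon$ and a deterministic algorithm that outputs a $((1+\varepsilon)T+C_\varepsilon)$-feasible policy with expected energy at most
$$(1+\varepsilon)\,\mathrm{OPT}+C_\varepsilon\kappa.$$
The algorithm and the policy run in time polynomial in $N$, $T$, and $\ln(2+\max m-\min m)$. Neither $C_\varepsilon$ nor the polynomial depends on $m$, $f$, $\kappa$, $r_{\max}$, or the loads.

If the shortest route that senses all sites has at least $C_\varepsilon/\varepsilon$ moves, both guarantees become purely multiplicative, with factor $1+2\varepsilon$.

## IV. Solving the Closed-Loop Problem via Local Controllers

The algorithm uses constants chosen in the order

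$$\eta,\ \delta,\ \gamma,\ M,\ a,\ q,\ K,\ w,\ \gamma',\ L_0.\tag{6}$$

The Greek constants are small and the Roman constants are large. Each depends only on $\varepsilon,\sigma,\alpha,\beta,V$ and the constants before it, as specified in the proofs. We take $1/(6\eta)$ to be an integer.

Raising $T$ does not increase OPT, so we replace $T$ by $\max(T,L_0)$. The algorithm tries every integer $L\in[L_0,T]$ as the scale of the distance traveled. Put $\rho=\lceil\sqrt L\rceil$ and $n=\lfloor\eta^4T\rfloor$.

A *mode* consists of a source $j\in\{0,\dots,V\}$ with $D_j>0$ and a rate $i\eta D_j/T\le r_{\max}$, where $1\le i\le\eta^{-2}$. All transmissions will use modes. Capacity in excess of $D_j$ is filled with padding.

### A. Pricing the Unknown Channel

Cut $\Omega$ along a square grid of side $\lfloor\delta L\rfloor$. The parts within distance $L$ of $p_s$ are the *districts*, and there are at most $C\delta^{-2}$ of them. A *short walk* stays in one district and has at most $\delta L$ moves. Its *weight at level $x$* is the sum of $\mathbb P(X_v>x)$ over its distinct cells.

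For each district with at least $2M$ cells, we compute a *level* $\ell$ and a short *search walk* such that:

- the search walk has weight at least $M$ at level $\ell$;
- every short walk in the district has weight at most $5M$ at level $\ell+\eta$.

Maximizing the weight of a walk of bounded length is the orienteering problem, which has a polynomial-time 4-approximation for each starting point [20]. Allowing for rounding, at any level we can thus find a walk of weight at least $M$ or certify that all weights are at most $5M$. The first alternative holds at $\min m$ for any walk through $2M$ cells, and the second holds at $\max m+\alpha\sqrt{2\ln N}$. Bisection then finds $\ell$.

The set $H$ of *hotspots* consists of $p_s$, all cells of districts with fewer than $2M$ cells, and all cells of the other districts with $m_v>\ell-a$.

The size of $H$ is bounded in terms of $\eta,\delta,M,a$. Indeed, a cell with $m_v>\ell-a$ has weight at least $p_0=\mathbb P(\sigma g>a+\eta)$ at level $\ell+\eta$. A short walk therefore contains at most $i=\lceil5M/p_0\rceil$ such cells. Any $i+1$ cells in a subsquare of side $\delta L/(2i)$ lie on a short walk, and $Ci^2$ such subsquares cover a district.

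Join two hotspots if they are within distance $\rho$, and call the resulting components *groups*. To *probe* a group $G$, we measure all its cells and standardize $Z_G$ by its conditional mean and the symmetric square root of its conditional covariance. We then round each coordinate to the median of its bin, using $q$ bins of equal standard Gaussian probability. Call the result $\omega_G$.

The *scenario* $\omega=(\omega_G)_G$, completed with independent values for unprobed groups, is uniform on $q^{|H|}$ possibilities. We write $\langle\cdot\rangle$ for the average over scenarios. Define
$$x_G(\omega)=m_G+\Sigma_G^{1/2}\omega_G.$$
The *price* of a hotspot $h$ is $e^{-x_h(\omega)}$, and the price of a district is $e^{-\ell}$.

**Lemma 3:** For sufficiently large $M,a,q,L_0$, each of the following variables $\Xi$ satisfies $\|e^\Xi-1\|_4\le\gamma$.

(a) The maximum over districts with a level of $(\ell-\max_vX_v)_+$, where $v$ ranges over the search walk.

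(b) The maximum of $(X_v-\ell-2\eta)_+$ over the cells $v\notin H$ visited by any policy with at most $L$ moves. Here $\ell$ is the level of the district of $v$.

(c) The maximum of $|X_h-x_h(\omega)|$ over probed hotspots, for any adaptive rule confined to the districts that probes a group only when all earlier measurements are at distance at least $\rho$ from it.

*Proof:* (a) By (G3) and (G4), the shortfall in one district exceeds $y\ge0$ with probability at most $\min(e^{-M\sigma^2/\lambda},e^{-y^2/2\alpha^2})$. Sum over districts and take $M$ large.

(b) For $v\notin H$, put $z=\ell+\eta-m_v\ge a$. We have
$$\mathbb P(Z_v>z+\eta+y)\le e^{-z(\eta+y)/\alpha^2}\,\mathbb P(Z_v>z).$$
This exponential factor dominates the polynomial in (4). If $A$ is the visited set, it follows that
$$\mathbb P(\Xi>y)\le o_a(1)\,e^{-5y}\ \mathbb E\sum_{v\notin H}\mathbb P(X_v>\ell+\eta)\,e^{-c\operatorname{dist}(v,A)},$$
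where the sum runs over the districts and $o_a(1)\to0$ as $a\to\infty$.

Now use $e^{-c\operatorname{dist}(v,A)}\le\sum_{u\in\mathbb Z^2}e^{-c|u|}\mathbf 1\{v\in A+u\}$. Translate the robot's walk by $u$ and project it coordinatewise onto a district. The result is covered by $C/\delta$ short walks and contains every cell of $A+u$ in that district. The sum over $v$ is therefore at most $CM\delta^{-3}$. Take $a$ large.

(c) The cross-covariance between a group and the earlier measurements has norm $O(e^{-c\rho})$, where the implied constant may depend on $|H|$. Let $\xi\in\mathbb R^H$ be the standard Gaussian vector whose rounding is $\omega$, and let $Z^\circ$ be the restriction of $Z$ to the $O(L^2)$ cells of the districts. Then
$$\Xi\le O(e^{-c\rho})(\|Z^\circ\|+\|\xi\|)+\sqrt\lambda\,\|\xi-\omega\|.$$
Every fixed exponential moment of the last term tends to one as $q\to\infty$. The same holds for the first term as $L\to\infty$. ■

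### B. Outlines

An *outline* is a rooted tree of at most $K$ instructions of the following four kinds.

1) *Leg:* Travel between two specified cells in a specified number of moves, at most $L$, making a specified number of transmissions in each mode.
2) *Sense:* Sense a specified site.
3) *Probe:* Probe a new group within distance $\rho$, conditioning only on earlier probes, and return. We allow $2(|H|+1)^2\rho$ moves. This is the only instruction that branches, with one child for each value of $\omega_G$.
4) *Dwell:* Go to a target within distance $\delta L$, transmit for $n$ waiting slots in a specified mode, and return. The target is a probed hotspot or a district with a level. In a district, the robot follows the search walk and uses its best cell. We allow $10\delta L$ moves.

An outline is *admissible* if every branch leads from $p_s$ to $p_f$, senses the sites as required, uses each source only after it is available, provides capacity at least $D_j$ for every source $j$, and allows at most $(1+\varepsilon)T$ slots.

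The *nominal dwell energy* $\mathcal D(\omega)$ is the sum, over the dwells on the branch of $\omega$, of $nf(r)$ times the price of the target.

### C. Local Controllers

It remains to decide how the legs are carried out. A *checkpoint* specifies a leg, a move index, a cell, and the number of transmissions made so far on that leg in each mode. A *segment* is the part of a leg between two checkpoints with different move indices. A *bundle* is a set of at most $w$ nonoverlapping segments. It is *small* if it has at most $w$ moves in total. Its segments may be far apart in time, which allows measurements to be reused on a later visit.

A *controller* for a small bundle executes those segments that lie on the current branch and meets their checkpoints exactly. It knows the current leg and the measurements made on its own moves, except that it ignores cells within distance $\rho$ of $H$. Given a parameter $B$, it may transmit at rate $r$ at a cell $v$ only if

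$$\operatorname{dist}(v,H)>\rho\quad\text{and}\quad f(r)e^{-m_v}\le B.\tag{7}$$

Let $\operatorname{val}(\mathcal A)$ be the least expected communication energy of a controller for the bundle $\mathcal A$, *computed as if the scenario were independent of $Z$*. It is infinite if $\mathcal A$ is not small or has no controller. Define $F(\emptyset)=0$ and

$$F(\mathcal A)=\min\Big\{\operatorname{val}(\mathcal A),\ \min_{\mathcal A_1,\mathcal A_2}\big[F(\mathcal A_1)+F(\mathcal A_2)\big]\Big\}.\tag{8}$$

The inner minimum is over all ways to cut the segments of $\mathcal A$ at checkpoints and divide the pieces into two nonempty bundles. The *score* of an outline is

$$\kappa\langle\text{moves allowed}\rangle+\langle\mathcal D\rangle+2\gamma\langle\mathcal D^2\rangle^{1/2}+F(\text{all legs})+\gamma'BL.\tag{9}$$

> **Algorithm 1: Closed-loop solution to problem (5).**
>
> 1. For each $L\in\{L_0,\dots,T\}$, compute the levels, search walks, and hotspots.
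> 2. For each admissible outline, and each $B$ equal to $0$ or to $f(r)e^{-m_v}$ for some mode and cell, evaluate (8) and (9).
> 3. Return the outline of lowest score, together with the controllers selected by (8).

**Proposition 1:** Algorithm 1 runs in polynomial time, with each finite $\operatorname{val}$ evaluated to within $\gamma'B/(4K)$. An output of finite score is $(1+\varepsilon)T$-feasible, and its expected energy is at most its computed score.

*Proof:* Since $K$, $w$, and the number of modes are bounded, there are polynomially many outlines, bundles, and splits in (8). Each split reduces the number of moves in a bundle.

A small bundle can reach only a bounded set $A$ of cells, and by (7) its energy is at most $wB\sum_{v\in A}e^{-Z_v}$. The possible covariances of $Z_A$ form a compact family of nonsingular matrices. We can therefore truncate the density, average it over the boxes of one fixed finite product grid, and replace $e^{-z}$ by a step function, while changing the cost of every controller by at most $\gamma'B/(4K)$. In the modified problem only the box indices matter, so a bounded enumeration solves it. Values outside the grid are assigned to the nearest box.

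Feasibility follows from admissibility, because the controllers meet their checkpoints.

The probes by themselves form an adaptive rule as in Lemma 3(c). By parts (a) and (c) of that lemma, the actual dwell energy is at most $\mathcal De^\Xi$ with $\|e^\Xi-1\|_2\le2\gamma$. Its mean is thus at most $\langle\mathcal D\rangle+2\gamma\langle\mathcal D^2\rangle^{1/2}$.

The branch is a function of $Z_H$, while a controller uses boundedly many cells at distance more than $\rho$ from $H$. As $L\to\infty$, the joint law of these two vectors approaches the product of their laws in total variation, uniformly over instances. The controller's energy has $L^2$ norm $O(B)$ under both laws. For large $L_0$, treating the scenario as independent therefore causes an error of at most $\gamma'B/(4K)$ per controller. There are at most $KL$ controllers, so the last term of (9) covers both errors. ■

## V. Theoretical Analysis

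We now show that some outline has a score close to OPT.

### A. A Normal Form for Policies

**Lemma 4:** There are a constant $C_1=C_1(\eta)\ge1$, an integer $L\in[L_0,T]$ with $\kappa L\le C_1\mathrm{OPT}+\kappa L_0$, and a deterministic policy $\pi$ with the following properties.

1) It transmits only in modes and is $(1+C\eta)T$-feasible. Almost surely, it makes at most $L$ moves and provides capacity at least $(1+\eta)D_j$ for every source $j$.
2) Its expected energy is at most $(1+C\eta)\mathrm{OPT}$.
3) Every transmission costs at most $\Theta\,\mathrm{OPT}/T$, for a random variable $\Theta$ with $\|\Theta\|_4\le C_1$.

*Proof:* Start from a $T$-feasible policy of cost at most $(1+\eta)\mathrm{OPT}$.

*Rates.* Divide the data sent in each slot by source, in first-in-first-out order. Divide the part from source $j$ into portions of size $D_j/(\eta T)$ and a remainder, and round the remainder down to a multiple of $\eta D_j/T$. Give each portion its own slot by waiting. This adds at most $V+(V+1)\eta T$ slots and loses at most $\eta D_j$ of source $j$. The energy does not increase, because $f$ is superadditive.

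Next, in each mode, repeat one transmission in every $1/(6\eta)$, starting at a uniformly random offset. This multiplies the time and the expected energy by at most $1+C\eta$. For large $T$, the capacity for source $j$ becomes at least
$$(1+6\eta)(1-\eta)D_j-\eta^{-3}D_j/T\ge(1+2\eta)D_j.$$
Fix all private randomness without increasing the expected energy. Scale the energy $\mathcal E$ so that the bound $(1+C\eta)\mathrm{OPT}$ on its mean equals 1, and regard $\mathcal E$ as a function of the innovations.

*Tails.* Choose $u_0=u_0(\eta)>0$ such that

$$ue^{\sqrt\lambda d}\le(1+\eta)\big(e^{d^2/4+u}-1\big)\qquad(0\le u\le u_0,\ d\ge0).\tag{10}$$

This is possible: the inequality is immediate when $e^{\sqrt\lambda d}\le1+\eta$, and for all other $d$ the quantity $(e^{d^2/4}-1)e^{-\sqrt\lambda d}$ is bounded away from zero.

Since $\int_0^\infty\mathbb P(\mathcal E>h)\,dh\le1$, some $h$ between $u_0/\eta$ and $(u_0/\eta)e^{1/(\eta u_0)}$ satisfies $h\,\mathbb P(\mathcal E>h)\le\eta u_0$. Put $\theta=u_0/h\le\eta$. Let $\Psi=e^{-\theta\mathcal E}$ on feasible executions with $\mathcal E\le h$, and let $\Psi=0$ otherwise. Then $\mathbb E\Psi\ge1-(1+\eta)\theta$.

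Run the policy on the innovations $y$ of (3) in place of the true innovations $g$. Write $d=\|g-y\|$ and $\mathcal E'=\mathcal E(y)$. The execution is almost surely feasible, with $\mathcal E'\le h$, and
$$\mathbb E\big[e^{d^2/4+\theta\mathcal E'}-1\big]\le(1+C\eta)\theta.$$
By (2), each true cost is at most $e^{\sqrt\lambda d}$ times its simulated cost. Applying (10) with $u=\theta\mathcal E'$ bounds the true expected energy by $1+C\eta$. The number of moves is at most $\min(T,h/\kappa)$, which gives $L$.

Finally, suppress each transmission whose simulated cost exceeds $h/(\eta^2T)$. There are at most $\eta^2T$ of them, so each source loses at most $\eta D_j$. Every remaining transmission costs at most $he^{\sqrt\lambda d}/(\eta^2T)$. Property 3 follows because $\mathbb Ee^{d^2/4}\le2$. ■

We now set $\gamma=\eta/C_1$ and $\delta=\eta^5/(50C_1)$.

### B. A Decomposition of Walks

The next lemma is deterministic. It removes the regions where walks are crowded and dissects what remains. The covering in its proof is a discrete relative of the ball construction in [21].

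A *labeling* consists of a set $U$ of *blank* cells and a partition of $\Omega$ into rectangular *tiles*. Each cell outside $U$ is labeled by its tile. A *run* is a maximal sequence of consecutive moves of a walk whose end cells have the same label.

**Lemma 5:** Given $K$ and $\eta,\tau\in(0,1)$, there is a constant $w_0$ such that the following holds for all large $L$. Take at most $K$ walks with at most $L$ moves each, and a set $H$ of at most $K$ cells. There are an integer $b\le w_0$ and a labeling in which $U$ contains the $\rho$-neighborhood of $H$, with these properties for $\zeta=(\tau/b^2)^4$.

1) The tiles have sides at most $CK/\zeta$. There are at most $\zeta L$ runs, each of diameter at most $\zeta L$.
2) We have $\sum|\Sigma_{uv}|\le\zeta L$, where the sum is over differently labeled cells $u,v$, each of which is blank or is the end of a move.
3) At most $\eta L$ moves end in nonblank cells that receive more than $b$ moves.
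4) Each blank run can be replaced by a *shortcut* that has the same endpoints, is no longer, and has all its moves ending in $U$. The shortcuts have at most $\zeta L$ moves in total.
5) After this replacement, at most $w_0$ moves end in each tile. The tiles are the leaves of a binary tree of nested rectangles with root $\Omega$, and the moves ending in any of these rectangles form at most $w_0$ consecutive stretches.

*Proof:* Let $\mu(v)$ be the number of moves ending at $v$, so that $\mu(\Omega)\le KL$. Define $J(b)=\lceil CK(b^2/\tau)^4\rceil$ with $C$ large, and set $b_1=1$ and $b_{i+1}=2^{J(b_i)}K$. For some $i\le\lceil K/\eta\rceil$, the cells with $b_i<\mu(v)\le b_{i+1}$ have total mass at most $\eta L$. Take $b=b_i$ and $J=J(b)$.

*Blank cells.* For an integer $k$, let $\Phi_k$ be the minimum of

$$k\sum_js_j+\mu(\Omega\setminus U),\qquad U=\bigcup_jS_j,\tag{11}$$

over families of squares $S_j\subset\mathbb Z^2$ that cover the $\rho$-neighborhood of $H$. Here $s_j$ is the number of cells on a side of $S_j$. Choose a minimizer with the fewest squares.

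For $k\le2^JK$ and large $L$, we have $\Phi_k\le KL+kK(2\rho+1)\le2KL$. The minimizer for $k$ also shows that $\Phi_k-\Phi_{k/2}\ge(k/2)\sum_js_j$. Hence some $k\in\{2K,4K,\dots,2^JK\}$ satisfies

$$k\sum_js_j\le4KL/J.\tag{12}$$

Fix this $k$. Minimality has four consequences.

(i) The squares are disjoint and nonadjacent, since otherwise two of them could be merged.

(ii) Every square $S$ of side $s$ has $\mu(S\setminus U)\le ks$, since otherwise $S$ could be added.

(iii) The mass outside $U$ within distance $d$ of $S_j$ is at most $2kd$, since otherwise $S_j$ could be enlarged.

(iv) Among the squares $S_j$ that meet a square of side $s$, all but the two largest have total side at most $s$. Indeed, all of them fit in one square whose side is $s$ plus the two largest sides.

By (ii), $\mu(v)\le k\le b_{i+1}$ outside $U$. This proves property 3.

By (i), the moves of a blank run end in a single square. By (iii), each square has at most $2k+K\le3k$ such runs. Keep the first move of each run and then follow a shortest path to its end. The shortcuts have at most $6k\sum_js_j$ moves, which proves property 4.

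Let $\mu'$ count moves after this replacement. A shortcut in $S_j$ has at most $2\min(s,s_j)$ moves ending in a square $S$ of side $s$. Thus (ii) and (iv) give

$$\mu'(S)\le19ks.\tag{13}$$

*Tiles.* Starting from $\Omega$, cut every rectangle $R$ whose longer side $s$ exceeds $J$. Cut across that side, within its middle third, so as to minimize
$$\psi=\sum_{v\in R}\mu'(v)\,e^{-\operatorname{dist}(v,\text{cut})/(2\beta)}.$$
By averaging and (13), $\psi\le C\mu'(R)/s\le Ck$. The longer side shrinks by a factor of at least $3/2$ every two levels. Summing over all cuts therefore gives

$$\sum\psi\le CKL/J.\tag{14}$$

At most $C\psi$ moves cross a cut. Each side of a rectangle lies on one cut or on the boundary of $\Omega$, so the moves ending in the rectangle form at most $Ck+K$ stretches. A tile receives at most $19kJ$ moves. This proves property 5.

A run begins at the start of a walk, on entering or leaving $U$, or on crossing a cut. By (12) and (14), there are at most $K+CKL/J$ runs. Their diameters are at most $\max(J,\sum_js_j)+1$. This proves property 1.

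For property 2, a cell $u\notin U$ satisfies $\sum_{v\in U}|\Sigma_{uv}|\le Ce^{-\operatorname{dist}(u,U)/(2\beta)}$. By (iii), the pairs with a blank cell therefore contribute at most $Ck$ per square. In the same way, the pairs in different tiles contribute at most $C\sum\psi$. Now use (12) and (14). ■

### C. Near-Optimality

**Theorem 2:** In the model of Sections II and III, the constants (6) can be chosen so that, for some $L$ and $B$ tried by Algorithm 1, an admissible outline has computed score at most $(1+\varepsilon)\mathrm{OPT}+\kappa L_0$.

*Proof:* Take $\pi$ and $L$ from Lemma 4. We sample executions of $\pi$ for all scenarios, fix a coarse record of them, and show that local controllers can reproduce this record on the true channel.

*Step 1: A tree of executions.* At time zero and after each slot of $\pi$, probe, without moving, every new group within distance $\rho$ of the robot. These probes condition on all earlier measurements. The policy ignores the revealed values until it visits their cells, so its behavior is unchanged. Every hotspot is probed before it is used, and the distance condition of Lemma 3(c) holds.

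Generate a random tree of executions as follows. At a probe of $G$, create one child for each value of $\omega_G$. In that child, draw the standardized vector conditionally on its bins, and continue independently of the other children. The branch of a uniformly random scenario then has exactly the law of an execution of $\pi$.

Cut the tree into legs at the probes and the sensing events. Choose $K\ge|H|$ to bound the number of instructions, even after $4\eta^{-4}$ dwells are inserted on each branch. The number of scenarios is bounded, so Lemmas 2 and 4 and Markov's inequality give a constant $C_2$ such that the event

$$\mathcal G=\Big\{\text{on every branch, }\ \Theta\le C_2\ \text{ and }\sum_{v\text{ measured}}e^{4|Z_v|}\le C_2L\Big\}$$

has probability at least $1-\eta$.

*Step 2: The outline.* Apply Lemma 5 to the legs, with a parameter $\tau\le\delta$ to be fixed in Step 4. Put
$$B=bC_2^2\,\mathrm{OPT}/(\eta L).$$
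Call a transmission *kept* if all of the following hold:

- it is made on a move into a nonblank cell $v$;
- that move is among the first $b$ moves of the branch that end at $v$;
- $f(r)e^{-m_v}\le B$.

Call every other transmission *diverted*.

On $\mathcal G$, a failure of the third condition implies $e^{Z_v}>bC_2/\eta$, which occurs at no more than $\eta L/b$ cells of a branch. Together with property 3 of Lemma 5, this shows that at most $2\eta L$ diverted transmissions per branch occur on nonblank moves.

Draw one uniform offset modulo $n$. In each mode, number the diverted transmissions along each branch and select those whose number is congruent to the offset. Replace each selected transmission by a dwell in its mode, and drop the other diverted transmissions. The target of the dwell is the transmission's cell if that cell is a hotspot, and its district otherwise. Place the dwell at the end of the current run, or at the start of the leg if the leg has had no move yet. The target is then within distance $\zeta L\le\delta L$.

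Finally, replace the blank runs by silent shortcuts and cut the legs at the dwells. The result is an outline whose legs carry the kept transmissions. We check that it is admissible on $\mathcal G$.

- *Data.* In each mode, the number of dwell slots differs from the number of diverted transmissions by less than $n$. Source $j$ loses at most $\eta^{-2}nD_j/(\eta T)\le\eta D_j$, which its surplus covers. No transmission crosses a sensing event or a probe.
- *Detours.* A branch has at most $4\eta^{-4}$ dwells. Dwells and probes together are allowed at most $40\eta^{-4}\delta L+O(\rho)\le\eta L/C_1$ moves, which cost at most $\eta\,\mathrm{OPT}+\kappa L_0$.
- *Time.* The waiting slots and blank moves of $\pi$ have been removed, and they account for all but $2\eta L$ diverted transmissions. The duration therefore grows by at most $\zeta L+2\eta L+(V+1)\eta^2T+\eta L\le C\eta T$.

*Step 3: Fixing a record.* The *record* consists of $b$, the outline, and, for every original run, its number of moves, its displacement, its label, and its number of kept transmissions in each mode. The constants $C_3,C_4,C_5$ below may depend on the constants already fixed, but not on $\tau$ or $b$.

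For a given $b$, the numerical data of the runs form a list of $O(\zeta L)$ integers whose absolute values sum to $O(L)$. Given the last cell of a run, there are $O(\zeta^{-4})$ possible labels. There are polynomially many outlines. For large $L$, the number of records is therefore at most
$$L^{O(1)}(1/\zeta)^{O(\zeta L)}\le\exp(C_3\zeta^{1/2}L).$$
Discard every record that violates

$$\mathbb P(\mathcal G\text{ and this record})\ge\exp(-2C_3\zeta^{1/2}L).\tag{15}$$

Since $b\le w_0$, this discards probability at most $\eta$ when $L$ is large.

Consider the nonnegative random variable
$$Y=\kappa\langle\text{moves of }\pi\rangle+\langle\text{kept energy}\rangle+\langle\mathcal D\rangle+2\gamma\langle\mathcal D^2\rangle^{1/2}.$$
By Lemma 3(b) and (c), the price assigned to a visited cell $v$ is at most $e^{2\eta+\Xi}e^{-X_v}$, where $\|e^\Xi-1\|_4\le2\gamma$. Averaged over the offset, $\mathcal D$ is thus at most $e^{2\eta+\Xi}$ times the diverted energy.

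The diverted energy is at most $2\Theta\,\mathrm{OPT}$. There are at most $3T$ dwell slots, so also $\mathcal D\le3e^{2\eta+\Xi}\Theta\,\mathrm{OPT}$. Hölder's inequality now gives
$$\mathbb EY\le(1+C\eta+C\gamma C_1)\mathrm{OPT}\le(1+C\eta)\mathrm{OPT}.$$
The event that $\mathcal G$ holds with an undiscarded record has probability at least $1-2\eta$. We can therefore fix a record that satisfies (15) and

$$\mathbb E[Y\mid\mathcal G,\text{ record}]\le(1+C\eta)\mathrm{OPT}.\tag{16}$$

Take the shortcuts and the tree of rectangles from any one realization in $\mathcal G$ with this record. Set $w=w_0+K$. The moves ending in each rectangle form a bundle, and those ending in each tile form a small bundle. Their checkpoints lie between runs or inside shortcuts, so they are now fixed. By (8),

$$F(\text{all legs})\le\sum_{\text{tiles}}\operatorname{val}(\text{bundle of the tile}).\tag{17}$$

*Step 4: Reproducing the record.* Let $P$ be the law of the sequence of values measured in an execution of $\pi$, including the probes. Let $Q_\omega$ be the law of this sequence on the branch of $\omega$, conditioned on $\mathcal G$ and the record. By Step 1 and (15),

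$$dQ_\omega/dP\le q^{|H|}\exp(2C_3\zeta^{1/2}L).\tag{18}$$

The record assigns a label to each measurement through its move index, with probed cells being blank. Let $\tilde P$ be the law under which each value is drawn from its Gaussian conditional distribution given only the earlier values *with the same label*. Labels may be assigned in any causal way on histories that do not fit the record.

Consider a sequence $z$ drawn from $Q_\omega$, with measured set $A$. Its densities under $P$ and $\tilde P$ are the Gaussian densities with covariances $\Sigma_A$ and $\tilde\Sigma_A$, where $\tilde\Sigma_A$ has the entries between different labels set to zero. Both matrices satisfy (1). The difference $E=\Sigma_A-\tilde\Sigma_A$ has absolute row sums at most $\lambda$, and $\sum|E_{uv}|\le\zeta L$ by Lemma 5. We have
$$2\ln\frac{dP}{d\tilde P}(z)=(\tilde\Sigma_A^{-1}z)^{\mathsf T}E\,(\Sigma_A^{-1}z)+\ln\frac{\det\tilde\Sigma_A}{\det\Sigma_A}.$$

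By Hölder's inequality and Lemma 1, the first term is at most $C(\zeta L)^{1/2}(\sum_vz_v^4)^{1/2}$, and $\sum_vz_v^4\le C_2L$ on $\mathcal G$. Differentiating $\ln\det$ along the line segment between the two matrices bounds the second term by $\sigma^{-2}\zeta L$. Combining these bounds with (18) gives

$$\mathrm{KL}(Q_\omega\,\|\,\tilde P)\le C_4\zeta^{1/2}L.\tag{19}$$

We now define a randomized controller for a tile. It privately simulates the branch under $Q_\omega$, one measurement at a time. The laws $Q_\omega$ are marginals of one conditioned tree and agree on shared initial legs, so the controller needs to know only the current leg.

Simulated values with other labels are drawn with private randomness. When the simulation reaches a new cell in a run of this tile, the robot moves to that cell and measures its true value. The controller computes the true innovation $g$ relative to its own earlier measurements in these runs. It obtains the simulated value by applying to $g$ the nondecreasing map that produces the next conditional law under $Q_\omega$. Since $g$ is standard Gaussian and independent of the simulated past, the simulation has exactly the law $Q_\omega$.

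The controller copies the simulated moves and kept transmissions of its runs, and it executes its parts of shortcuts silently. Whether a transmission is kept depends only on the record and the simulated history, so this is causal. The simulation agrees with the record almost surely. The controller therefore meets every checkpoint and satisfies (7).

Let $Z$ and $Z'$ denote the true and simulated values at the cells of this tile's runs. They arise from their respective within-tile innovations through the same Cholesky factor. Apply (2), apply (G1) at each measurement, and sum over the tiles. The chain rule for relative entropy and (19) give
$$\sum_{\text{tiles}}\mathbb E\sum_v(Z_v-Z_v')^2\le2\lambda C_4\zeta^{1/2}L.$$
The measurements in each tile's runs also form an adaptive rule on the true field, so Lemma 2 gives $\sum_{\text{tiles}}\mathbb E\sum_ve^{-2Z_v}\le CL$.

A cell carries at most $b$ kept transmissions on a branch, and $e^{-Z_v}-e^{-Z_v'}\le e^{-Z_v}|Z_v-Z_v'|$. By the Cauchy–Schwarz inequality, the true expected energy exceeds the simulated one by at most
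$$Bb\,(CL)^{1/2}\big(2\lambda C_4\zeta^{1/2}L\big)^{1/2}=C_5b^2\zeta^{1/4}\,\mathrm{OPT}=C_5\tau\,\mathrm{OPT}.$$
Take $\tau=\min(\delta,\eta/C_5)$. Averaging over scenarios and using (17), we obtain

$$F(\text{all legs})\le\mathbb E\big[\langle\text{kept energy}\rangle\mid\mathcal G,\text{ record}\big]+\eta\,\mathrm{OPT}.\tag{20}$$

*Step 5: The score.* Set $\gamma'=\eta^2/(wC_2^2)$, so that $\gamma'BL\le\eta\,\mathrm{OPT}$. The numerical error in $F$ is at most $\gamma'BL/4$. Lowering $B$ to the largest candidate of Algorithm 1 that does not exceed it leaves condition (7) unchanged.

The record determines $\mathcal D$ and the number of moves of $\pi$ on every branch. Combining (16), (20), and the detour cost from Step 2 bounds the computed score by $(1+C\eta)\mathrm{OPT}+\kappa L_0$. The constant $C$ does not depend on $\eta$. We choose $\eta$ with $C\eta\le\varepsilon$ in both the energy and the time bounds, and we choose $L_0$ last. ■

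*Proof of Theorem 1:* Combine Proposition 1 and Theorem 2. Since $T$ was replaced by $\max(T,L_0)$, the statement holds with $C_\varepsilon=2L_0$. ■

### D. Comparison With Open-Loop Planning

**Proposition 2:** Let $V=0$, $\kappa=0$, $m\equiv0$, $f(r)=2^r-1$, and $D_0=r_{\max}\lfloor T/2\rfloor$, with $r_{\max}$ fixed. Let $\Omega$ have at least $T$ cells, let $p_s=p_f$ be a corner, and let $\Sigma$ satisfy (1) with all variances equal to $s^2$. For large $T$, every open-loop plan, with any time budget, has expected energy at least $c'e^{s\sqrt{2\ln T}}\,\mathrm{OPT}$, where $c'>0$ does not depend on $T$.

*Proof:* Since $f(r)\ge r\ln2$, an open-loop plan costs at least $D_0e^{s^2/2}\ln2$.

A closed-loop robot can visit $\lfloor T/4\rfloor$ distinct cells, retrace its steps, and send everything while waiting at the best of them. Define $x$ by $\lfloor T/4\rfloor\,\mathbb P(Z_v>x)=\lambda/\sigma^2$, so that $x=s\sqrt{2\ln T}-o(1)$. By (G3), the median of the best value is at least $x$. By (G4), $\mathbb Ee^{-\max X_v}\le Ce^{-x}$. Hence $\mathrm{OPT}\le CD_0e^{-x}f(r_{\max})/r_{\max}$. ■

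## VI. Conclusion

We showed that closed-loop co-optimization of motion, communication, and sensing in an unknown correlated log-normal channel admits a polynomial-time bicriteria approximation scheme. The result holds on an obstacle-free grid, for a fixed number of sites and fixed covariance bounds, and it places no restriction on the predicted map. A bounded decision tree, local searches, and small independent controllers suffice to approach the best feedback policy.

The degree of the polynomial and the constant $C_\varepsilon$ grow extremely fast as $\varepsilon$ decreases. We do not know whether they can be made moderate, or whether the extra time can be removed. Obstacles and an unbounded number of sites also remain open.
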